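# Localization Without Stochastic Assumptions: Instance-Dependent Bandit Regret via Certified Leads

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study structured bandit problems in which an adaptive adversary chooses the losses. For i.i.d. data, regret is governed by the complexity of the nearly optimal actions. We prove that this principle needs no assumption on the data. The expected regret of one anytime algorithm is bounded by a sum of *critical radii*, each solving a fixed-point equation in the complexity of the actions whose cumulative loss has stayed near the minimum. The theorem covers linear, graph, contextual and Lipschitz bandits. It yields regret $\sqrt{d_0T\log N_0}$, plus polylogarithmic terms, for adversarial linear bandits in which at most $N_0$ actions spanning $d_0$ dimensions are close to the lead at once. It also yields zooming rates against adaptive adversaries, and regret governed by the equilibrium support in unknown zero-sum games. The fixed-point equation familiar from statistics is attainable under full information, for arbitrary classes. We show that it is unattainable under bandit feedback, and that the form of our replacement is tight up to logarithms.

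## 1 Introduction

A guarantee that depends on the size of an entire model is often pessimistic, since most of the model can be ruled out quickly. In statistics, *localization* makes this precise: the error is determined by a fixed-point equation in the complexity of the near-minimizers [3]. Elimination and zooming algorithms achieve the same for stochastic bandits [14].

These arguments assume that an action which has done badly will continue to do badly. Against an adversary, any action may recover, so none can be discarded. Bandit feedback adds a second difficulty, because the learner must pay to find out whether a neglected action has recovered.

To our knowledge, localization for adversarial data is understood only in special cases. With finitely many experts and full information, one can adapt to the number of experts that are competitive under an unknown convex constraint [4, 19]. Best-of-both-worlds bandit algorithms improve on the worst case when the data are close to stochastic [9, 17]. A specialized algorithm exists for Lipschitz bandits against oblivious adversaries [20]. The general question is:

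> *Is adversarial bandit regret controlled by the complexity of the actions that are close to the lead?*

Consider a linear bandit with $N$ actions in $\mathbb R^d$, in which two actions trade the lead adversarially while the rest fall behind at a linear rate. The bounds we know of give only the worst-case rate $\sqrt{dT\log N}$. Localization would give a universal constant times $\sqrt T$, plus lower-order terms.

We answer the question affirmatively. When an action falls behind, the learner acquires a *lead* over it, and can then afford future regret against that action in proportion to the lead. Such a weak guarantee is cheap, since it calls only for a small learning rate. The main work is to certify leads from bandit feedback at no further cost.

**Contributions.** First, we define a critical radius for an arbitrary loss sequence and prove that our algorithm, CLEW, attains it. This holds for any feedback model in which the learner sees its own loss. Second, we prove a full-information counterpart in terms of the minimax regret of the near-leaders. Third, we give lower bounds that separate the two fixed-point equations and establish the form of the bandit one. Finally, we derive rates for semi-adversarial structured bandits, zero-sum games and Lipschitz bandits.

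**Organization.** Section 2 fixes the setting, Section 3 defines the critical radius, and Section 4 states the results. Section 5 proves the concentration inequality behind them, and Section 6 contains the lower bounds. We define CLEW in Section 7, analyze it in Section 8, and review the literature in Section 9. The calculations for the corollaries are in Appendix A.

## 2 Notation and problem setup

Let $\mathcal A$ be a countable set of actions and $\mathcal L\subseteq[0,1]^{\mathcal A}$ a known class of loss functions. We equip $\mathcal A$ with the pseudometric
$$\rho(a,b)=\sup_{\ell\in\mathcal L}|\ell(a)-\ell(b)|\le1 .$$
Except in Theorem 2, we assume that $(\mathcal A,\rho)$ is totally bounded. Countability only serves measurability, since a continuous action set can be replaced by a countable dense subset.

On round $t$, the environment uses the entire past to choose a mean loss $\ell_t\in\mathcal L$ and the law of the feedback for each action. It may also reveal a context. The learner draws $A_t$ from a finitely supported distribution $p_t$. Its feedback includes a number $Y_t\in[0,1]$ with conditional mean $\ell_t(A_t)$. The usual adversarial model is the case $Y_t=\ell_t(A_t)$. We write $\mathbb E_t$ for expectation given everything that precedes the learner's draw on round $t$.

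The cumulative loss, the *deficit* and the regret are
$$L_t(a)=\sum_{s\le t}\ell_s(a),\qquad D_t(a)=L_t(a)-\inf_bL_t(b),\qquad R_T=\sum_{t\le T}\langle p_t,\ell_t\rangle-\inf_aL_T(a).$$
Thus $\mathbb ER_T=\mathbb E[\sum_t\ell_t(A_t)-\inf_aL_T(a)]$, with the infimum inside the expectation. We write $\mathbb D=\{1,2,4,\dots\}$ and $x_+=\max\{x,0\}$, and $C$ denotes a universal constant.

## 3 Near-leaders and their complexity

### 3.1 Complexity of a set of actions

**Definition 1.** The *dimension* $d(F)$ of a finite nonempty $F\subseteq\mathcal A$ is the least positive integer $d$ with the following property. On any round, and for any distribution $q$ with support $F$, the learner can compute numbers $v(a)$ before playing $A\sim q$, and estimates $\hat\ell(a)$ afterwards, such that for all $a\in F$,
$$\mathbb E_t\hat\ell(a)=\ell_t(a),\qquad \mathbb E_t\hat\ell(a)^2\le v(a),\qquad \sum_{b\in F}q(b)v(b)\le d .$$

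**Definition 2.** The *complexity* $c(S,\varepsilon)$ of $S\subseteq\mathcal A$ is $0$ if $S$ is empty or has diameter at most $\varepsilon$. Otherwise,
$$c(S,\varepsilon)=\min\big\{d(F)\log(e|F|)\ :\ F\subseteq\mathcal A\text{ finite, and every }a\in S\text{ is within }\varepsilon\text{ of }F\big\}.$$
For finite $\mathcal A$ we abbreviate $c(S)=c(S,0)$.

The complexity is nondecreasing in $S$ and nonincreasing in $\varepsilon$. It vanishes for $\varepsilon\ge1$, and it is at least $1$ whenever it is positive.

### 3.2 Examples of feedback models

The following estimators are standard.

**Example 1 (Plain bandit feedback).** Taking $\hat\ell(a)=Y\mathbf 1\{A=a\}/q(a)$ and $v(a)=1/q(a)$ shows that $d(F)\le|F|$ in every problem.

**Example 2 (Linear bandits).** Suppose that $\ell_t(a)=\langle\theta_t,a\rangle$, and let $\Sigma=\sum_aq(a)aa^\top$. Taking $\hat\ell(a)=Ya^\top\Sigma^+A$ and $v(a)=a^\top\Sigma^+a$ gives $d(F)\le\max\{1,\dim\operatorname{span}F\}$.

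**Example 3 (Feedback graphs).** Suppose that an action also reveals the losses of its neighbours in an undirected graph. Let $1/v(a)$ be the probability of observing $a$, and use importance weighting. Then $\sum_aq(a)v(a)$ is at most the independence number of the subgraph induced by $F$ [18].

**Example 4 (Contextual bandits).** Suppose that actions are policies. Let $1/v(a)$ be the probability of pulling the arm that $a$ recommends, and use importance weighting. Then $d(F)$ is at most the largest number of distinct arms that $F$ recommends in one context.

### 3.3 The critical radius

For $n\in\mathbb D$, the *near-leaders* at radius $y$ are
$$S_n(y)=\{a: D_t(a)\le y\ \text{ for every } t\in\mathbb D \text{ with } t\le n\}.$$
A large deficit at a single dyadic time excludes an action, whatever it does afterwards. Set $\Lambda_n=20000\,(\log_22n)^2$ and
$$\Psi_n(r)=\sum_{j\ge0}\frac{j+1}{2^j}\;c\Big(S_n(\Lambda_n2^jr),\ \frac{2^jr}{n}\Big).\tag{1}$$

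**Definition 3.** The *critical radius* $r_n$ is the least $r\in\mathbb D$ such that $r^2\ge n\Psi_n(r)$.

Since $\Psi_n(n)=0$, we have $r_n\le n$. Doubling $r$ removes the first term of the sum $n\Psi_n(r)/r$ and lowers the coefficient of every other term. Hence the defining inequality holds for all $r\in\mathbb D$ with $r\ge r_n$.

The term $j=0$ gives the familiar equation $r\approx\sqrt{nc}$, with $c$ the complexity at radius about $r$. The other terms charge about $nc/y$ for a set of complexity $c$ at deficit $y$. When $y=\Delta n$, this is the cost $c/\Delta$ of eliminating that set in a stochastic problem.

## 4 Localized regret for arbitrary losses

### 4.1 Main results

**Theorem 1 (Main result).** *For every environment and every $T\ge2$, CLEW satisfies*
$$\mathbb ER_T\le C\sum_{n\in\mathbb D,\ n<T}\mathbb E\,r_n .$$
*The algorithm uses only $\mathcal A$, $\mathcal L$ and the estimators of Definition 1.*

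Now suppose that the learner observes all of $\ell_t$. Let $V_n(S)$ be the infimum of the numbers $V\ge0$ for which some learner guarantees $\sum_{t\le s}[\langle p_t,\ell_t\rangle-\ell_t(a)]\le V$ for all $a\in S$, all $s\le n$ and all loss sequences. Sequential Rademacher complexities are the standard tool for bounding such quantities [22]. Let $r_n^{\rm full}$ be the least $r\in\mathbb D$ such that $r\ge\sqrt n$ and
$$V_n\big(S_n(\Lambda_ny)\big)\le y\qquad\text{for all }y\in\{r,2r,4r,\dots\}.\tag{2}$$

**Theorem 2.** *Under full information, for any $\mathcal A$ and $\mathcal L$, there is an algorithm such that $R_T\le C\sum_{n\in\mathbb D,\,n<T}r_n^{\rm full}$ for every loss sequence and every $T\ge2$.*

### 4.2 Rates

For finite $\mathcal A$, Theorem 1 always gives the worst-case rate $C\sqrt{Tc(\mathcal A)}$, provided that $c(\mathcal A)>0$. The next three results are obtained by the same algorithm, with no tuning. Write $O_\Delta(\ell)=\{a:\ell(a)<\min\ell+\Delta\}$.

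**Corollary 1 (Unknown convex constraints).** *Let $\mathcal A$ be finite, and suppose that every $\ell_t$ lies in a convex set $\mathcal Q$ unknown to the learner. For $\Delta\in(0,1]$, let $c_\Delta(\mathcal Q)=\max_{\ell\in\mathcal Q}c(O_\Delta(\ell))$. Then, for $T\ge2$,*
$$\mathbb ER_T\le C\sqrt{T\,c_\Delta(\mathcal Q)}+\frac{C\,(1+c(\mathcal A))\log^4T}{\Delta}.$$

This is the semi-adversarial setting of [4], with structured bandit feedback. For a linear bandit with $N$ actions in $\mathbb R^d$, suppose that each set $O_\Delta(\ell)$ has at most $N_0$ elements and spans at most $d_0$ dimensions. The bound is then of order
$$\sqrt{d_0T\log(eN_0)}+\frac{d\log(eN)\log^4T}{\Delta},$$
and the first term is absent when $N_0=1$. The sets $O_\Delta(\ell)$ may vary with $\ell$ and together cover $\mathcal A$. Examples 3 and 4 give the analogous bounds for graphs and policies.

**Corollary 2 (Zero-sum games).** *Let $\ell_t=\mathsf Uy_t$, where $\mathsf U$ is an unknown finite matrix with entries in $[0,1]$ and $y_t$ is the mixed action of an opponent. Suppose that the opponent's expected regret after $n$ rounds is $O(\sqrt n)$. Let $c^*$ be the largest complexity of the set of best responses to a maximin strategy of the opponent. Then*
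$$\mathbb ER_T\le C\sqrt{Tc^*}+O(\log^4T).$$
*The game and the opponent affect only $c^*$ and the constant in the last term.*

In particular, this applies in self-play. If the equilibrium is unique, strict complementarity identifies the best responses with the learner's equilibrium support. With plain bandit feedback and support size $s$, the leading term is then at most $C\sqrt{sT\log(es)}$.

**Corollary 3 (Lipschitz bandits).** *Let $\mathcal A$ be a metric space of diameter at most $1$ in which every ball is covered by $2^\beta$ balls of half the radius, and let the mean losses be $1$-Lipschitz. Fix $z\ge0$ and $C_z\ge1$. Suppose that, almost surely, $S_n(\varepsilon n)$ is covered by $C_z\varepsilon^{-z}$ balls of radius $\varepsilon$, for all dyadic $n<T$ and $\varepsilon\in(0,1]$. Then*
$$\mathbb ER_T=O\Big(T^{\frac{z+1}{z+2}}(\log T)^{\frac{2\beta+1}{z+2}}\Big),$$
*with a constant depending only on $z$, $C_z$ and $\beta$.*

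This is the stochastic zooming exponent [14]. It suffices that the $\varepsilon$-optimal actions of each average $L_n/n$ admit such a cover, however the minimizers move.

### 4.3 Discussion of optimality

Section 6 shows that the leading term of Corollary 1 cannot be improved in general. It also shows that the charge $nc/y$ for distant actions is necessary, up to logarithms.

We do not claim optimal logarithms. For stochastic data, specialized algorithms have pseudo-regret of order $\log T$ [9], whereas our bound is of order $\log^4T$. Some loss is unavoidable, since $O(\log T)$ stochastic regret is incompatible with $\tilde O(\sqrt T)$ expected regret against adaptive adversaries [2]. For unstructured bandits, $c(S)$ carries a superfluous factor of $\log|S|$. Finally, CLEW keeps one weight for each point of its covers, so it is not efficient for exponentially large action sets.

## 5 Concentration of measure for estimated leads

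In this section we analyze a variant of exponential weights that estimates its own lead over each competitor within a factor of two. Each competitor has its own learning rate and its own additive error.

Let $I$ be a finite set of *items*. Item $i$ has a learning rate $\eta_i\in(0,1/150]$, an offset $\kappa_i\in[0,1]$ and a prior weight $\pi_i>0$, with $\sum_i\pi_i\le1$. On rounds $t=1,\dots,n$, let $\hat\gamma_t(i)$ be estimates satisfying
$$\mathbb E_t\hat\gamma_t(i)=\gamma_t(i)\in[-1,1],\qquad \mathbb E_t\hat\gamma_t(i)^2\le\sigma_t^2(i),$$
where $\sigma_t^2(i)$ is known before the draw. Define
$$(\phi_t(i),u_t(i))=\begin{cases}\big(\operatorname{clip}_{[-1,1]}(\eta_i\hat\gamma_t(i)),\ \eta_i^2\sigma_t^2(i)\big)&\text{if }\eta_i^2\sigma_t^2(i)\le\frac1{16},\\[2pt] \big(0,\frac1{16}\big)&\text{otherwise.}\end{cases}$$
Starting from $w_1=\pi$, set
$$P_t(i)=\frac{\eta_iw_t(i)}{\sum_{i'}\eta_{i'}w_t(i')},\qquad w_{t+1}(i)=w_t(i)\exp\{-\phi_t(i)+6u_t(i)-\eta_i\kappa_i\}.\tag{3}$$
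The *lead* and the *certified lead* are
$$G_s(i)=\sum_{t\le s}\gamma_t(i),\qquad \Gamma_s(i)=\frac1{\eta_i}\Big(\sum_{t\le s}[\phi_t(i)-2u_t(i)]\Big)_+ .$$
Only the second is observable.

**Theorem 3.** *Suppose that on every round*
$$\sum_iP_t(i)\gamma_t(i)=0\qquad\text{and}\qquad\sum_iP_t(i)\eta_i\sigma_t^2(i)\le\frac1{30}\sum_iP_t(i)\kappa_i .\tag{4}$$
*Then there is a random variable $M\ge1$ with $\mathbb E\sqrt M\le2\sqrt3$ such that, for all $i\in I$ and $s\le n$,*
$$\Gamma_s(i)-e_i\ \le\ G_s(i)\ \le\ 2\Gamma_s(i)+e_i,\qquad e_i=n\kappa_i+\frac{2\log(M/\pi_i)}{\eta_i}.$$

*Proof.* Fix an item and a round, and drop the indices. In both cases of the definition,
$$|\phi|\le1,\qquad\mathbb E_t\phi^2\le u,\qquad|\mathbb E_t\phi-\eta\gamma|\le u,\qquad\eta^2\gamma^2\le u\le\tfrac1{16}.$$
In the first case, these follow from $|x-\operatorname{clip}(x)|\le x^2$ and Jensen's inequality. In the second, they follow from $\eta|\gamma|\le1/16$. Since $e^x\le1+x+x^2$ for $x\le1$,
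$$\mathbb E_te^{\pm\phi}\le1\pm\eta\gamma+2u\le\exp\{\pm\eta\gamma+2u\}.\tag{5}$$
Write $X_s=\sum_{t\le s}\phi_t$ and $U_s=\sum_{t\le s}u_t$. By (5), both processes
$$W_s^\pm=\sum_i\pi_i\exp\{\pm(X_s(i)-\eta_iG_s(i))-2U_s(i)\}$$
are nonnegative supermartingales.

Next we show that $W_s=\sum_iw_{s+1}(i)$ is also a supermartingale. By (5), the multiplier in (3) has conditional mean at most $e^y$, where $y=-\eta\gamma+8u-\eta\kappa\le1$. Moreover,
$$y^2\le3\eta^2\gamma^2+192u^2+3\eta^2\kappa^2\le15u+\eta\kappa/5 .$$
Using $u\le\eta^2\sigma^2$, we obtain $e^y\le1+\eta(-\gamma+23\eta\sigma^2-\frac45\kappa)$. Therefore, by (4) and $23/30\le4/5$,
$$\mathbb E_tW_t-W_{t-1}\le\Big(\sum_i\eta_iw_t(i)\Big)\sum_iP_t(i)\Big[-\gamma_t(i)+23\eta_i\sigma_t^2(i)-\tfrac45\kappa_i\Big]\le0 .$$

Let $M=\max\{1,\max_{s\le n}(W_s+W_s^++W_s^-)\}$. The maximal inequality for nonnegative supermartingales gives $\mathbb P(M>m)\le3/m$. Hence $\mathbb E\sqrt M\le\int_0^\infty\min\{1,3/x^2\}\,dx=2\sqrt3$.

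Finally, fix $i$ and $s$, and put $h=\log(M/\pi)/\eta\ge0$ and $H=(X-2U)/\eta$, so that $\Gamma=H_+$. Each summand of $W^\pm_s$ and $W_s$ is at most $M$, which gives
$$H-h\le G\le H+\frac{4U}\eta+h\qquad\text{and}\qquad0\le\frac{4U}\eta\le H+n\kappa+h .$$
Together these imply $G\le2H+n\kappa+2h\le2\Gamma+e_i$. The second also implies $H\ge\Gamma-n\kappa-h$, and so $G\ge\Gamma-e_i$. ∎

## 6 Lower bounds

We first determine the price of actions that are far behind. The argument adapts the change of measure used for the Pareto regret frontier in [15].

**Theorem 4.** *Consider plain bandit feedback with arms $0,1,\dots,N$, and positive integers $x_1,\dots,x_N\le T/64$. Suppose that a learner satisfies $\mathbb ER_T\le\min_ix_i$ in every environment. Then there is an environment in which $D_t(i)\ge\min\{t,x_i\}$ for all $t\le T$ and $i\ge1$, and yet*
$$\mathbb ER_T\ge\frac T{200}\sum_{i=1}^N\frac1{x_i}.$$

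*Proof.* During the first $\lfloor T/64\rfloor$ rounds, arm $i\ge1$ has loss $1$ on rounds $t\le x_i$, and all other losses are $0$. Let $m\ge63T/64$ be the number of remaining rounds, and set $\varepsilon_i=8x_i/m<1/4$.

On the remaining rounds the feedback is Bernoulli. In environment $0$, arm $0$ has mean $1/2$ and each arm $i\ge1$ has mean $1/2+\varepsilon_i$. Environment $i$ differs only in that arm $i$ has mean $1/2-\varepsilon_i$. Let $N_i$ count the plays of arm $i$ on these rounds, and let $\mathbb E^{(i)}$ denote expectation in environment $i$.

The regret guarantee in environments $0$ and $i$ gives
$$\varepsilon_i\,\mathbb E^{(0)}N_i\le x_i\qquad\text{and}\qquad\varepsilon_i\,\mathbb E^{(i)}[m-N_i]-x_i\le x_i .$$
So the mean of $N_i/m$ is at most $1/8$ in the first and at least $3/4$ in the second. By Pinsker's inequality and the chain rule,
$$2(5/8)^2\le\mathbb E^{(0)}[N_i]\ \mathrm{kl}(\tfrac12+\varepsilon_i,\tfrac12-\varepsilon_i)\le16\varepsilon_i^2\,\mathbb E^{(0)}N_i .$$
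Environment $0$ has the stated deficits, and its regret is at least $\sum_i1/(21\varepsilon_i)\ge\sum_iT/(200x_i)$. ∎

On every sequence with these deficits, Theorem 1 gives $\mathbb ER_T=\tilde O(T\sum_i1/x_i)$; see Appendix A. CLEW meets the hypothesis of Theorem 4 once $\min_ix_i\ge C\sqrt{NT\log(eN)}$. The two bounds therefore match up to logarithms for every profile of deficits above the worst-case regret.

**Corollary 4.** *Under plain bandit feedback, no algorithm satisfies the bound of Theorem 2 in expectation with $V_n(S)$ replaced by the bandit minimax rate $\sqrt{n|S|}$.*

*Proof.* Take $T$ large and $K=\lceil\sqrt T\rceil$ arms, and let $\Lambda$ be the largest $\Lambda_n$ with $n<T$. Such an algorithm has worst-case regret $O(\sqrt{KT})$. So Theorem 4 applies with every $x_i$ equal to $x=\lceil\Lambda\sqrt{KT}\rceil$, and gives regret $\Omega(T^{3/4}/\log^2T)$.

In the same environment, let $n\ge\Lambda^2K$ and $y\ge\sqrt n$. Either $\Lambda_ny<\min\{n,x\}$, in which case $S_n(\Lambda_ny)\subseteq\{0\}$, or $y\ge\min\{n,x\}/\Lambda\ge\sqrt{nK}$. Condition (2) holds in both cases, so the radius is at most $2\sqrt n$. For smaller $n$ it is at most $2\sqrt{nK}$. The supposed bound is thus $O(\sqrt T\log^2T)$, a contradiction. ∎

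Next, the standard hypercube construction [8] shows that the leading term of Corollary 1 is needed even when the constraint is known.

**Proposition 1.** *For all $m\ge1$ and $m'\ge0$, there are a linear bandit in dimension $m+1+m'$ and a convex $\mathcal Q$ with $c_{1/2}(\mathcal Q)\le4m^2$ such that the following holds. For $T\ge m^2$, every learner has $\mathbb ER_T\ge m\sqrt T/16$ in some environment constrained to $\mathcal Q$.*

*Proof.* The actions are $(s,1,0)$ for $s\in\{\pm1\}^m$, together with the last $m'$ coordinate vectors. Let $\mathcal Q$ consist of the losses with parameter $(\theta,1/2,\mathbf 1)$, where $\|\theta\|_1\le1/4$, and use Bernoulli feedback. The coordinate vectors never belong to $O_{1/2}(\ell)$. Thus $c_{1/2}(\mathcal Q)\le(m+1)\log(e2^m)\le4m^2$.

Draw $\omega$ uniformly from $\{\pm1\}^m$, and use $\theta=-\varepsilon\omega$ on all rounds, with $\varepsilon=1/(8\sqrt T)$. A round costs at least $2\varepsilon$ for each coordinate on which the action disagrees with $\omega$, where the coordinate vectors count as disagreeing everywhere. Flipping one coordinate of $\omega$ changes the law of the interaction by a KL divergence of at most $T(2\varepsilon)^2/(3/16)=1/3$, and so by less than $1/2$ in total variation. Each disagreement therefore has average probability at least $1/4$. The average regret is at least $2\varepsilon mT/4=m\sqrt T/16$. ∎

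## 7 Spending a lead without losing it

We now define *certified-lead exponential weights* (CLEW). The algorithm keeps a *credit* $g_k(a)$, which is the total lead over $a$ certified before epoch $k$. In epoch $k$ it risks a fraction of order $1/k^2$ of this credit. These fractions are summable, so the credit covers all future epochs.

Play any action on round $1$, and set $g_1\equiv0$. Epoch $k\ge1$ consists of rounds $n+1,\dots,2n$, where $n=2^{k-1}$.

**Step 1 (Radius).** Let $b_k=5000k^2$ and $\hat S_k(y)=\{a:g_k(a)\le b_ky\}$. Define
$$\hat\Psi_k(r)=\sum_{j\ge0}\frac{j+1}{2^j}\,c\Big(\hat S_k(2^jr),\frac{2^jr}n\Big).$$
Let $r=\hat r_k\le n$ be the least element of $\mathbb D$ with $r^2\ge n\hat\Psi_k(r)$, and set $\varepsilon_j=2^jr/n$. The *level* $j(a)$ is the least $j\ge0$ with $a\in\hat S_k(2^jr)$.

**Step 2 (Items).** Let $J=\{j:c(\hat S_k(2^jr),\varepsilon_j)>0\}$, which is finite. For $j\in J$, let $F_j$ attain the minimum in Definition 2, and put $d_j=d(F_j)$ and $\lambda_j=\log(e|F_j|)$. For each $f\in F_j$, create an item $(j,f)$ that plays $f$, with
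$$\eta_{(j,f)}=\frac{(j+1)\lambda_j}{150\cdot2^jr},\qquad\kappa_{(j,f)}=\varepsilon_j,\qquad\pi_{(j,f)}=\frac1{2^{j+2}|F_j|}.$$
Create one further item $*$, the *anchor*, which plays a fixed action of least level. Set $\eta_*=1/(150r)$, $\kappa_*=\varepsilon_0$ and $\pi_*=1/2$.

**Step 3 (Play).** Run (3) from the start of the epoch. On round $t$, draw an item $I_t\sim P_t$ and play its action. Let $P_t^j$ be the total probability of the items $(j,\cdot)$. Let $\hat\ell_t^j$ and $v_t^j$ be given by Definition 1 for the conditional distribution $q(f)=P_t(j,f)/P_t^j$. Use
$$\hat\gamma_t(j,f)=\frac{\mathbf 1\{I_t\in\{j\}\times F_j\}}{P_t^j}\,\hat\ell_t^j(f)-Y_t,\qquad\sigma_t^2(j,f)=2+\frac{2v_t^j(f)}{P_t^j},$$
$$\hat\gamma_t(*)=\Big(\frac{\mathbf 1\{I_t=*\}}{P_t(*)}-1\Big)Y_t,\qquad\sigma_t^2(*)=\frac{1-P_t(*)}{P_t(*)} .$$

**Step 4 (Credit).** Give each action $a$ a *representative* item. If $j(a)\in J$, take an item $(j(a),f)$ with $\rho(a,f)\le\varepsilon_{j(a)}$. Otherwise take the anchor. Let $\Gamma^k(a)$ be the certified lead over the representative at the end of the epoch, and set $g_{k+1}=g_k+\Gamma^k$.

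In both cases, the representative plays an action within $\varepsilon_{j(a)}$ of $a$. Indeed, if $j(a)\notin J$, then $\hat S_k(2^{j(a)}r)$ has diameter at most $\varepsilon_{j(a)}$, and it contains both $a$ and the anchor's action.

The anchor's variance vanishes as its probability tends to one. This is what permits polylogarithmic regret when there is a clear leader.

## 8 Proofs of upper bounds

### 8.1 A single epoch

Let $G^k_s(a)=\sum_{t=n+1}^{n+s}[\ell_t(a)-\langle p_t,\ell_t\rangle]$ be the lead gained over $a$ in the first $s$ rounds of epoch $k$. Let $\Gamma_s^k(a)\ge0$ be the corresponding certified lead over the representative of $a$.

**Lemma 1.** *There is a random variable $\zeta_k\ge0$, with mean at most $383$ given the first $n$ rounds, such that for all $a\in\mathcal A$ and $s\le n$,*
$$\Gamma^k_s(a)-E_k(a)\le G^k_s(a)\le2\Gamma^k_s(a)+E_k(a),\qquad E_k(a)=\big(1202\cdot2^{j(a)}+\zeta_k\big)\hat r_k .\tag{6}$$

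*Proof.* We apply Theorem 3 conditionally on the first $n$ rounds. Write $r=\hat r_k$ and $\eta_j=\eta_{(j,f)}$. Step 1 gives
$$\sum_{j\in J}\eta_jd_j=\frac{\hat\Psi_k(r)}{150r}\le\frac{\varepsilon_0}{150}.\tag{7}$$
Since $1\le r\le n$, all learning rates are at most $1/150$. All offsets lie in $[\varepsilon_0,1]$, because $j\in J$ forces $\varepsilon_j<1$. For $j\in J$ we also have $2^{-j}\le\hat\Psi_k(r)\le r^2/n$, and hence
$$\eta_*\le\varepsilon_j/150 .\tag{8}$$

If item $i$ plays $a_i$, then $\hat\gamma_t(i)$ has conditional mean $\gamma_t(i)=\ell_t(a_i)-\langle p_t,\ell_t\rangle$ and second moment at most $\sigma_t^2(i)$. The first condition in (4) follows. For the second, Definition 1 gives $\sum_fP_t(j,f)\sigma_t^2(j,f)\le2P_t^j+2d_j\le4d_j$. By (7) and (8),
$$\sum_iP_t(i)\eta_i\sigma_t^2(i)\le4\sum_{j\in J}\eta_jd_j+\eta_*\sum_{i\ne*}P_t(i)\le\frac5{150}\sum_iP_t(i)\kappa_i .$$

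It remains to bound the errors $e_i$. Treat the anchor as having $j=0$ and $\lambda_j=1$. Every item satisfies $\log(1/\pi_i)\le2(j+1)\lambda_j$, so
$$e_i\le2^jr+300\cdot2^jr\Big(2+\frac{\log M}{j+1}\Big).$$
Put $y=\log M/(j+1)-2$. If $y>0$, then $y\le e^{y/2}\le e^{(j+1)y/2}=\sqrt M\,e^{-j-1}$. Thus $2^jy\le\sqrt M/e$ in every case, and
$$e_i\le1201\cdot2^jr+\zeta_kr,\qquad\zeta_k=300\sqrt M/e .$$
The mean of $\zeta_k$ is at most $600\sqrt3/e<383$. Replacing the representative by $a$ changes the lead by at most $n\varepsilon_{j(a)}=2^{j(a)}r$, which proves (6). ∎

### 8.2 From epochs to regret

Define $B_0=1$ and $B_k=B_{k-1}+(1202+\zeta_k)\hat r_k$. The next lemma shows that the credit pays for the rest of the error, and that a large deficit forces a large credit.

**Lemma 2.** *For every $m\ge1$, almost surely:*

*(i) $R_T\le B_m$ for every round $T$ in epoch $m$;*

*(ii) $D_t(a)\le2B_{m-1}+3g_m(a)$ for all $a$ and all $t\in\mathbb D$ with $t\le2^{m-1}$.*

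*Proof.* If $j(a)\ge1$ in epoch $k$, then $g_k(a)>b_k2^{j(a)-1}\hat r_k$. So $2^{j(a)}\hat r_k\le\hat r_k+2g_k(a)/b_k$ for every $a$. Credits are nondecreasing and $\sum_k2404/b_k<1$. Therefore
$$1+\sum_{k\le m}E_k(a)\le B_m+g_m(a).\tag{9}$$

For (i), add the lower bounds in (6) over the epochs, using $\Gamma\ge0$ in the last one. Round $1$ contributes at most $1$. The regret against $a$ is then at most $1+\sum_{k\le m}E_k(a)-g_m(a)\le B_m$.

For (ii), the case $m=1$ is immediate. Let $m\ge2$ and $t=2^{m-1}$, which is the last round of epoch $m-1$. The upper bounds in (6), together with (9) for $m-1$, give
$$L_t(a)-\sum_{s\le t}\langle p_s,\ell_s\rangle\le B_{m-1}+3g_m(a).$$
The deficit $D_t(a)$ is the left side plus $R_t$, and $R_t\le B_{m-1}$ by (i). Earlier dyadic times are covered because $B$ and $g$ are nondecreasing. ∎

*Proof of Theorem 1.* Fix an epoch $k$ and let $n=2^{k-1}$, so that $\Lambda_n=4b_k$. Let $r'$ be the least element of $\mathbb D$ with $r'\ge\max\{r_n,2B_{k-1}/b_k\}$.

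If $y\ge r'$ and $a\in\hat S_k(y)$, then Lemma 2(ii) gives $D_t(a)\le b_kr'+3b_ky\le\Lambda_ny$ for all dyadic $t\le n$. That is,
$$\hat S_k(y)\subseteq S_n(\Lambda_ny)\qquad\text{for all }y\ge r'.$$
Since complexity is monotone and $r'\ge r_n$, we get $n\hat\Psi_k(r')\le n\Psi_n(r')\le(r')^2$. Hence
$$\hat r_k\le r'\le r_n+4B_{k-1}/b_k .\tag{10}$$
The radius $\hat r_k$ is determined before epoch $k$, so Lemma 1 and (10) give
$$\mathbb EB_k\le\mathbb EB_{k-1}+1600\,\mathbb E\hat r_k\le\Big(1+\frac{1.28}{k^2}\Big)\mathbb EB_{k-1}+1600\,\mathbb Er_n .$$
Since $\prod_k(1+1.28/k^2)<9$, it follows that $\mathbb EB_m\le9+14400\sum_{k\le m}\mathbb Er_{2^{k-1}}$. Every radius is at least $1$, so Lemma 2(i) proves the theorem with $C=15000$. ∎

*Proof of Theorem 2.* Keep the credits, the sets $\hat S_k$ and the levels. Let $r=\hat r_k$ be the least element of $\mathbb D$ such that $r\ge\sqrt n$ and $V_n(\hat S_k(2^jr))\le2^jr$ for all $j\ge0$. Again $r\le n$.

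For each $j$ with $2^jr\le n$, run a learner whose regret against $\hat S_k(2^jr)$ is at most $2\cdot2^jr$ throughout the epoch. Mix these learners by exponential weights, with initial weights $2^{-j-1}$ and learning rate $1/\sqrt n$. The standard analysis [7] bounds the regret against learner $j$, at all times in the epoch, by
$$\sqrt n\,\big[(j+1)\log2+1/8\big]\le2^jr .$$
Thus $G_s^k(a)\ge-3\cdot2^{j(a)}r$ for every $a$; when $2^{j(a)}r>n$ this is trivial.

Leads are now observed, so we may set $\Gamma_s^k(a)=G_s^k(a)_+$. Then (6) holds with $\zeta_k=0$, and Lemma 2 follows. Condition (2) is preserved when $r$ increases in $\mathbb D$ or the sets shrink, so (10) holds with $r_n^{\rm full}$. The recursion for $B_k$ now holds without expectations. ∎

## 9 Related work

### 9.1 Localization in online learning

Rakhlin, Shamir and Sridharan [21] localize sequential complexities to the actions that can still become leaders within a coming block of rounds. For general bounded losses, this retains actions whose deficit is comparable to the block length. Theorem 2 localizes at the scale of the regret itself, up to logarithms. Within one epoch, its proof is a model-selection argument of the kind studied in [10].

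Bilodeau, Negrea and Roy [4] introduced adaptation to unknown convex constraints. For finitely many experts, they obtained optimal rates with a learning rate defined implicitly through the entropy of the current weights; see also Negrea et al. [19]. Those results require full information. Their additive terms do not grow with $T$, and in that respect are sharper than ours.

### 9.2 Easy data under bandit feedback

Best-of-both-worlds bandits begin with Bubeck and Slivkins [6]. Seldin and Slivkins [23] also treat adversarial sequences with a cumulative gap, and Jin, Liu and Luo [13] allow several optimal arms. Both concern unstructured bandits. For structured problems, see [9, 17, 24]; the worst-case linear rate is from [5].

Podimata and Slivkins [20] define an adversarial zooming dimension for oblivious adversaries. It counts an action that is nearly optimal at *some* time. Corollary 3 allows adaptive adversaries, and counts only the actions that have been near the lead at *every* dyadic time so far.

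Ito et al. [12] obtain instance-dependent bounds for Tsallis-INF in self-play on matrix games, which improve when equilibria have small support. Corollary 2 applies to any opponent with $O(\sqrt n)$ regret and to structured feedback. Lattimore and Szepesvári [16] ask about adapting to easy subgames in partial monitoring. We do not cover that setting, since we require the learner to observe its own loss.

### 9.3 Techniques

Theorem 3 combines several known devices. Tilting weights by individual learning rates is from [11], and the variance bonus follows Exp3.P [1]. Lee et al. [17] observed that an enlarged bonus controls estimation error, and used this to identify a unique optimal action. Negative regret serves as a safety margin in [2, 6], and unequal guarantees across arms are studied in [15]. Our addition is to certify leads over all actions at once and to choose the unequal guarantees from them through a fixed-point equation, without testing whether the data are stochastic.

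## Appendix A. Additional details for the rates

Throughout, $n=2^{k-1}$. We use three elementary facts:

- $\sum_{j\ge0}(j+1)2^{-j}=4$.
- A nonzero term of (1) has $2^jr<n$, so $j+1\le k$.
- The numbers $2^{-j}$ that do not exceed $x$ sum to at most $2x$.

**Lemma 3.** *If $\mathcal A$ is finite, then $r_n\le1+4\sqrt{nc(\mathcal A)}$. Moreover, for every $\Delta\in(0,1]$,*
$$r_n\le1+4\sqrt{n\,c(O_\Delta(L_n/n))}+4k\Lambda_nc(\mathcal A)/\Delta .$$

*Proof.* The first claim follows from $\Psi_n\le4c(\mathcal A)$. For the second, put $c_0=c(O_\Delta(L_n/n))$. If $\Lambda_n2^jr<\Delta n$, then $S_n(\Lambda_n2^jr)\subseteq O_\Delta(L_n/n)$. All other $j$ satisfy $2^{-j}\le\Lambda_nr/(\Delta n)$. Hence
$$n\Psi_n(r)\le4nc_0+2k\Lambda_nc(\mathcal A)\,r/\Delta .$$
This is at most $r^2$ once $r\ge2\sqrt{nc_0}+2k\Lambda_nc(\mathcal A)/\Delta$. Rounding up to an element of $\mathbb D$ proves the claim. ∎

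*Proof of Corollary 1.* By convexity, $L_n/n\in\mathcal Q$. Sum the second bound of Lemma 3 over dyadic $n<T$, using $k\Lambda_n=O(k^3)$. ∎

*Proof of Corollary 2.* Let $\mathrm{val}$ be the value of the game, and let $\delta(y)=\mathrm{val}-\min_a(\mathsf Uy)_a\ge0$. There is a $\Delta\in(0,1]$ such that $\delta(y)\le\Delta$ implies $c(O_\Delta(\mathsf Uy))\le c^*$. Otherwise, take counterexamples with $\Delta\to0$, and pass to a subsequence along which $y$ converges and $O_\Delta(\mathsf Uy)$ is constant. That set consists of best responses to the limit, which is a maximin strategy. This is a contradiction.

Let $\bar y_n$ be the average of $y_1,\dots,y_n$, and let $R_n'=\max_y\sum_{t\le n}p_t^\top\mathsf U(y-y_t)$ be the opponent's regret. Then $n\delta(\bar y_n)\le R_n+R_n'$. The right side has mean $O(\sqrt n)$, by the assumption on the opponent, Theorem 1 and Lemma 3. Markov's inequality gives $\mathbb P(\delta(\bar y_n)>\Delta)=O(n^{-1/2})$.

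Use the first bound of Lemma 3 on this event and the second on its complement. This gives $\mathbb Er_n\le4\sqrt{nc^*}+O(k^3)$, and we sum over dyadic $n<T$. ∎

*Proof of Corollary 3.* The metric dominates $\rho$, so covers in the metric are admissible in Definition 2. Consider a term of (1) with $\varepsilon=2^jr/n<1$. The set $S_n(\Lambda_n\varepsilon n)$ is covered by at most $C_z\varepsilon^{-z}$ balls of radius $\Lambda_n\varepsilon$; if $\Lambda_n\varepsilon>1$, one ball suffices. It is therefore covered by at most $m=C_z(2\Lambda_n)^\beta(n/r)^z$ balls of radius $\varepsilon$.

By Example 1, $\Psi_n(r)\le4m\log(em)=O(k^{2\beta+1}(n/r)^z)$ for $1\le r\le n$. Thus $r_n=O\big((k^{2\beta+1}n^{z+1})^{1/(z+2)}\big)$, and the sum over dyadic $n$ is of the order of its last term. ∎

*The upper bound matching Theorem 4.* Suppose that $D_t(i)\ge\min\{t,x_i\}$ for all $t\le T$ and $i\ge1$, and put $\lambda=\log(e(N+1))$. Every set $S$ satisfies $c(S)\le2\lambda\,|S\setminus\{0\}|$. Arm $i\ge1$ belongs to $S_n(\Lambda_n2^jr)$ only if $2^{-j}\le\Lambda_nr/\min\{n,x_i\}$. For $n<T$, it follows that
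$$n\Psi_n(r)\le4k\Lambda_n\lambda\,r\sum_{i=1}^N\max\{1,n/x_i\}\le4k\Lambda_n\lambda\,r\sum_{i=1}^N\frac T{x_i}.$$
Hence $r_n\le1+8k\Lambda_n\lambda\sum_iT/x_i$, and Theorem 1 gives $\mathbb ER_T\le C\lambda\log^4(T)\sum_iT/x_i$. ∎
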